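# Order-optimal inter-event times for leader-following tracking with memoryless control and size-independent transients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies event-triggered leader-following control of identical stabilizable linear agents, where each follower holds a static feedback of its sampled combinational state. The graph is directed and rooted at the leader. Let $d$ be its largest in-degree and $T$ the largest mean time in which a random walk on it reaches the leader. Using a gain proportional to $T$, we give an asynchronous triggering rule whose inter-event times are at least a constant multiple of $1/(dT)$ for all initial conditions. The tracking errors and the combinational states satisfy input-to-state stability estimates in the maximum norm, with overshoot and decay rate independent of the graph. Tracking is exact when there are no perturbations and the absolute threshold is zero. For agents that are not asymptotically stable, the order $1/(dT)$ is optimal on every fixed rooted graph. Namely, no common memoryless feedback, first sampled at time zero, attains such an estimate for the combinational states with a minimum inter-event time of larger order, whatever the triggering rule. For these agents, the gain from measurement noise to each tracking error is also optimal up to a constant factor, among all controllers using the same measurements.

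## 1 Introduction

An event-triggered controller updates its input only when a monitored condition calls for it [1]. The idea has been widely applied to multi-agent systems; see [2], [3]. The shortest time between two updates determines how fast the hardware of an agent must be. It is therefore important to know how this time depends on the network.

A simple architecture lets each agent sample its combinational state, which is the sum of its states relative to its neighbors, and hold a static feedback of the sample [4]–[6]. Cheng and Ugrinovskii [7] analyzed this architecture for leader-following with general linear dynamics and a directed graph. Their main theorem gives a bounded tracking error and a positive lower bound on the inter-event times. That bound depends on the initial conditions and vanishes as the required accuracy is tightened. Their asymptotic bound has neither drawback, but it carries a factor $N^{-1/2}$ even when all $N$ followers observe the leader.

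Later work has removed several of these restrictions. Asymptotic consensus on directed graphs is obtained in [8]. Positive minimum inter-event times are enforced by timers in [6], [9], and are designable for single integrators in [10]. Adaptive protocols dispense with global graph data, either on directed graphs with Zeno behavior excluded [11], [12], or with a positive minimum inter-event time [13]. Exponential convergence and positive inter-event times were recently combined for distributed observers on undirected graphs [14]. These are sufficient conditions. To our knowledge, the best inter-event time available on a given directed graph has not been determined for general linear agents, even up to a constant factor.

In a large network this question should be posed together with a performance requirement, since a stable network can amplify errors exponentially along a chain [15]. We require an overshoot and a decay rate, in the maximum norm over the agents, that do not depend on the network. This is the notion of scalability used in [16]. It has been achieved for vehicle formations under continuous feedback [17]. Event-triggered string stability has been obtained for platoons that use a time headway and transmitted accelerations [18].

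In this paper we keep the control law of [7] and change its gain and triggering rule. For any stabilizable agents and any graph rooted at the leader, Theorem 1 gives exponential tracking with graph-independent overshoot and rate. It allows disturbances and measurement noise. Its inter-event times are at least of order $1/(dT)$, independently of the initial conditions and of the required accuracy. Here $d$ is the largest in-degree, and $T$ is the largest mean hitting time of the leader, which the design must know or bound. The number of followers does not enter.

The second contribution is a converse for agents that are not asymptotically stable. Suppose that all followers sample at time zero and apply a common memoryless feedback, linear or not, and that the combinational states meet the above requirement. Then the minimum inter-event time is at most of order $1/(dT)$, on every fixed graph and for every triggering rule (Theorem 4). The optimal order is thus determined. We also determine it when the feedback may differ between followers, and we show that the noise gain in Theorem 1 has the least possible order at each follower.

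The closest converse results known to us are those of You and Xie [19] and of Farnam and Sarlette [20]. The former concerns synchronous discrete-time single-input agents on undirected graphs. The latter rules out string stability of vehicle chains for very general digital controllers with a fixed sampling period. Neither gives the optimal inter-event time of a given directed graph.

Several of our tools are known. Weighted maximum norms and convex-combination arguments for asynchronous updates come from [21], [22]. The enforced waiting time is as in [6], [9], and internal variables in triggering rules go back to [23]. Hitting times have been used to study convergence and noise in consensus networks [24], [25]. Gains that grow along a vehicle string appear in [26].

Section 2 formulates the problem. Section 3 contains the main theorem, and Section 4 gives versions with local gains and switching graphs. The converse results are in Section 5. Section 6 discusses implementation, Section 7 gives an example, and Section 8 concludes.

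We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $|\cdot|$ for the largest absolute value of the entries of a vector. For a stacked vector $\eta=[\eta_1'\ \ldots\ \eta_N']'$, let $\|\eta\|_\infty=\max_i\|\eta_i\|$. The vector of ones is $\mathbf 1$, and $\otimes$ is the Kronecker product. Inequalities between vectors are entrywise.

## 2 Problem formulation and preliminaries

### 2.1 Communication graph

Node $0$ is the leader and nodes $1,\ldots,N$ are the followers. The weight $a_{ij}\ge0$ is positive when follower $i$ observes follower $j$, and $a_{ii}=0$. The weight $g_i\ge0$ is positive when follower $i$ observes the leader. The in-degree $d_i=g_i+\sum_ja_{ij}$ includes the leader. Define the $N\times N$ matrix $M$ by $M_{ii}=d_i$ and $M_{ij}=-a_{ij}$ for $j\ne i$. This is the matrix $\mathcal L+G$ of [7], and $M\mathbf 1\ge0$.

We assume that the graph is *rooted*, that is, every follower can be reached from the leader by a directed path. All eigenvalues of $M$ then have positive real parts [27]. A matrix with this property and with nonpositive off-diagonal entries has an entrywise nonnegative inverse [28]. Put

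$$
h=M^{-1}\mathbf 1,\qquad T=\max_ih_i,\qquad d=\max_id_i. \tag{1}
$$

Consider a random walk that jumps from $i$ to $j$ at rate $a_{ij}$, and from $i$ to the leader at rate $g_i$. Then $h_i$ is its mean time to reach the leader from $i$. Finally, $D$ denotes the largest distance, counted in edges, from the leader to a follower.

### 2.2 Problem formulation

The agents obey

$$
\dot x_0=Ax_0+w_0,\qquad \dot x_i=Ax_i+Bu_i+w_i,\quad i=1,\ldots,N, \tag{2}
$$

where $x_i\in\Re^n$, $u_i\in\Re^p$, $B\neq0$, and $(A,B)$ is stabilizable. The disturbances are locally integrable and satisfy $\|w_0(t)-w_i(t)\|\le\bar w$. The combinational state of follower $i$ is

$$
z_i=\sum_ja_{ij}(x_j-x_i)+g_i(x_0-x_i). \tag{3}
$$

The follower measures $z_i+\nu_i$, where the noise satisfies $\|\nu_i(t)\|\le\bar\nu$. Its event times are $0=t_0^i<t_1^i<\cdots$, and its control is

$$
u_i(t)=-K\big(z_i(t_k^i)+\nu_i(t_k^i)\big),\qquad t\in[t_k^i,t_{k+1}^i). \tag{4}
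$$

The setting of [7] has weights in $\{0,1\}$ and no disturbances or noise.

The tracking errors $\varepsilon_i=x_0-x_i$ satisfy

$$
\dot\varepsilon_i=A\varepsilon_i-Bu_i+w_0-w_i,\qquad z=(M\otimes I)\varepsilon,\qquad \|\varepsilon_i\|\le h_i\|z\|_\infty. \tag{5}
$$

The last inequality holds because $M^{-1}$ is entrywise nonnegative.

**Definition 1.** Let $C\ge1$ and $\rho>0$, and let $\eta$ stand for $\varepsilon$ or $z$. The closed loop is *$(C,\rho)$-stable in $\eta$* if, without disturbances and noise, every initial state gives

$$
\|\eta(t)\|_\infty\le Ce^{-\rho t}\|\eta(0)\|_\infty,\qquad t\ge0. \tag{6}
$$

Its *minimum inter-event time* is the infimum of $t_{k+1}^i-t_k^i$ over all $i$, all $k$ and all initial states.

The problem is to achieve (6), with $C$ and $\rho$ depending only on $(A,B)$, and with a minimum inter-event time that is as large as possible.

## 3 Event-triggered leader-following control under a directed graph

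By stabilizability, there exist $Y=Y'>0$, $R=R'>0$ and $\rho>0$ such that

$$
YA+A'Y-2YBR^{-1}B'Y+4\rho Y\le0. \tag{7}
$$

If $(A,B)$ is controllable, $\rho$ can be prescribed. We discard redundant inputs and change the state and input coordinates so that $Y=I$ and $B'B=I$. These changes do not involve the graph, and all norms below refer to the new coordinates. The only consequence of (7) that we use is

$$
x'Ax\le-2\rho\|x\|^2\quad\text{whenever }B'x=0. \tag{8}
$$

Select any $\sigma\in[0,1)$ and $\gamma\ge0$, and put

$$
\Lambda=1+\sqrt p\,\Big(1+\frac{\|A\|}{\rho}\Big),\qquad L=\frac{\Lambda\|A\|+4\rho}{1-\sigma}. \tag{9}
$$

Let $q_i=B'(z_i+\nu_i)$, and let $\hat q_i(t)=q_i(t_k^i)$ on $[t_k^i,t_{k+1}^i)$. Given a gain $c_i>0$, the control and the waiting time of follower $i$ are

$$
u_i=c_i\hat q_i,\qquad \tau_i=\frac1{(1+\sigma)c_id_i}. \tag{10}
$$

When all $c_i$ equal $c$, this is the law (4) with $K=-cB'$. In the original coordinates, $K=-c(B'YB)^{-1}B'Y$.

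After its $k$th event, follower $i$ monitors two conditions. The first bounds each entry of the sampling error:

$$
|\hat q_{ir}-q_{ir}(t)|\le\sigma|q_{ir}(t)|+\gamma,\qquad r=1,\ldots,p. \tag{11}
$$

The second compares the current and held values with a discounted record of the follower's own samples:

$$
\max\{|q_i(t)|,\ e^{-\rho\tau_i}|\hat q_i|\}\le m_{ik}(t), \tag{12}
$$

where

$$
m_{ik}(t)=\max\Big\{\gamma,\ \max_{l\le k}e^{-\rho(t-t_l^i)}|q_i(t_l^i)|\Big\}.
$$

The next event time is

$$
t_{k+1}^i=\inf\{t\ge t_k^i+\tau_i:\ \text{(11) or (12) fails}\}. \tag{13}
$$

A bounded time interval contains finitely many events, so solutions exist for all $t\ge0$. In the estimates below we use the notation

$$
\delta=\frac{\gamma+(1+\sigma)\bar\nu}{1-\sigma},\qquad
\beta=\gamma+\frac{2d\bar w}{\rho}+\frac{3\bar\nu}{\rho\min_i\tau_i}.
$$

**Theorem 1.** *Let $(A,B)$ be stabilizable and the graph rooted. Apply the control law (4) with $K=-2LT\,B'$ and the triggering rule (13). Then, for all initial states, disturbances and noise, and for all $i$, $k$ and $t\ge0$,*

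$$
t_{k+1}^i-t_k^i\ge\frac1{2(1+\sigma)L\,d_iT}, \tag{14}
$$

$$
\|\varepsilon_i(t)\|\le2\Lambda\Big(e^{-\rho t}\|\varepsilon(0)\|_\infty+\frac{\bar w}{\rho}+h_i\delta\Big), \tag{15}
$$

$$
\|z_i(t)\|\le3\Lambda\big(e^{-\rho t}\|z(0)\|_\infty+\beta\big). \tag{16}
$$

*In particular, for $\gamma=0$ the closed loop is $(3\Lambda,\rho)$-stable in both $\varepsilon$ and $z$.*

**Remark 1.** The constants $\Lambda$, $L$ and $\rho$ do not depend on the graph, and the relative threshold $\sigma$ can be any number in $[0,1)$ on every graph. The rule requires neither a common clock nor bounds on the initial state and the perturbations.

**Remark 2.** The proofs of (15) and (16) use only the fact that (11) and (12), respectively, hold on each interval $[t_k^i+\tau_i,t_{k+1}^i)$. Extra events therefore do not affect these estimates. In particular, they hold for periodic sampling with periods $\tau_i$.

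We prove the theorem through three lemmas. The first is a form of the standard zero-dynamics estimate of high-gain control.

**Lemma 1.** *Let $\dot\eta=A\eta+Bf+w$ with locally integrable $f$ and $w$, and let $\psi(t)=\psi^{(1)}e^{-\rho t}+\psi^{(2)}$ with $\psi^{(1)},\psi^{(2)}\ge0$. Suppose that $\|\eta(0)\|\le\psi(0)$, and that $\|w\|\le\rho\psi$ and $|B'\eta|\le\psi$ on $[0,t]$. Then, on $[0,t]$,*

$$
\|\eta\|\le\Lambda\psi,\qquad |B'(A\eta+w)|\le(\Lambda\|A\|+\rho)\psi.
$$

*Proof:* Let $\xi=(I-BB')\eta$. Then $B'\xi=0$, $\eta=\xi+BB'\eta$ and $\|BB'\eta\|\le\sqrt p\,\psi$. Since $\xi'\dot\xi=\xi'(A\eta+w)$, it follows from (8) that, almost everywhere on the set where $\xi\neq0$,

$$
\frac{d}{dt}\|\xi\|\le-2\rho\|\xi\|+(\sqrt p\,\|A\|+\rho)\psi.
$$

Because $\dot\psi\ge-\rho\psi$, the function $(1+\sqrt p\,\|A\|/\rho)\psi$ satisfies the reverse differential inequality. Its initial value is at least $\|\xi(0)\|$, so it bounds $\|\xi\|$. Adding $\sqrt p\,\psi$ gives the first estimate, and the second follows from the first. $\Box$

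**Lemma 2.** *Let $\lambda>0$ and $v\ge0$ satisfy $Mv\ge\mathbf 1+\lambda v$, and let $c_i=c=L/\lambda$ for all $i$. Then*

$$
\|\varepsilon_i(t)\|\le\Lambda\Big[(1+\lambda v_i)\Big(e^{-\rho t}\|\varepsilon(0)\|_\infty+\frac{\bar w}{\rho}\Big)+v_i\delta\Big]. \tag{17}
$$

*Proof:* Fix $E>\|\varepsilon(0)\|_\infty$ and define

$$
\psi_i(t)=(1+\lambda v_i)(Ee^{-\rho t}+\bar w/\rho)+v_i\delta.
$$

Since $M\mathbf 1\ge0$, the vector $\psi$ satisfies

$$
M\psi(t)\ge\lambda\psi(t)+\delta\mathbf 1. \tag{18}
$$

We claim that $|B'\varepsilon_i(t)|<\psi_i(t)$ for all $i$ and $t$. This is true at time zero. If the claim fails, let $t>0$ be the first time at which equality occurs, say for follower $i$ and entry $r$. Write $y_j=(B'\varepsilon_j)_r$. On $[0,t]$ we have $|y_j|\le\psi_j$ for all $j$. By (5) and Lemma 1,

$$
\dot y_i=-c\hat q_{ir}+f_i,\qquad |f_i|\le(\Lambda\|A\|+\rho)\psi_i.
$$

Let $t_k^i$ be the last event of follower $i$ strictly before $t$. Put $s=t_k^i$ if $t\le t_k^i+\tau_i$, and $s=\max\{t_k^i+\tau_i,\,t-\tau_i\}$ otherwise. In both cases $\ell=t-s\in(0,\tau_i]$, the value $\hat q_i$ is constant on $[s,t)$, and (11) holds at time $s$.

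By (11), $\hat q_{ir}$ is within $\gamma$ of $\theta q_{ir}(s)$ for some $\theta\in[1-\sigma,1+\sigma]$. Accounting for the noise, we obtain

$$
\hat q_{ir}=\theta\,(My(s))_i+\omega,\qquad |\omega|\le\gamma+(1+\sigma)\bar\nu\le\theta\delta.
$$

Integration over $[s,t]$ gives

$$
y_i(t)=\big((I-c\ell\theta M)y(s)\big)_i-c\ell\omega+\int_s^tf_i.
$$

Since $c\ell\theta d_i\le1$, row $i$ of $I-c\ell\theta M$ is nonnegative. Also, $\psi_i$ is decreasing. Hence (18) and (9) yield

$$
\begin{aligned}
|y_i(t)|&\le\psi_i(s)-c\ell\theta(M\psi(s))_i+c\ell\theta\delta+\ell(\Lambda\|A\|+\rho)\psi_i(s)\\
&\le\big[1-\ell\big((1-\sigma)L-\Lambda\|A\|-\rho\big)\big]\psi_i(s)\\
&=(1-3\rho\ell)\psi_i(s)<e^{-\rho\ell}\psi_i(s)\le\psi_i(t).
\end{aligned}
$$

This contradiction proves the claim. Lemma 1 now gives $\|\varepsilon_i\|\le\Lambda\psi_i$. Letting $E$ decrease to $\|\varepsilon(0)\|_\infty$ proves (17). $\Box$

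**Lemma 3.** *Suppose that the gains $c_i>0$ and numbers $\chi_i\ge1$ satisfy, for all $i$,*

$$
\sum_jM_{ij}c_j\ge0,\qquad \sum_jM_{ij}c_j\chi_j\ge L\chi_i. \tag{19}
$$

*Then $\|z_i(t)\|\le\frac32\Lambda\chi_i\big(e^{-\rho t}\|z(0)\|_\infty+\beta\big)$.*

*Proof:* By (5) and (10),

$$
\dot z_i=Az_i-B\Big(c_id_i\hat q_i-\sum_ja_{ij}c_j\hat q_j\Big)+\tilde w_i,\qquad \|\tilde w_i\|\le2d\bar w. \tag{20}
$$

The second inequality in (19) implies $c_id_i\ge L\ge4\rho$, so $\rho\tau_i\le1/4$. Fix $E>\|z(0)\|_\infty$ and define

$$
\varphi_i(t)=\tfrac32\chi_i(Ee^{-\rho t}+\beta),\qquad \psi_i=e^{-\rho\tau_i}\varphi_i.
$$

Since $\frac32e^{-1/4}>1$, we can write $\psi_i(t)=E_ie^{-\rho t}+\beta_i$ with $E_i\ge E$ and $\beta_i\ge\beta$. The definition of $\beta$, together with $1-e^{-x}\ge2x/3$ on $[0,1/4]$, gives

$$
\begin{gathered}
(1-e^{-\rho\tau_i})\beta_i\ge2\bar\nu,\qquad \beta_i\ge\gamma+\bar\nu,\\
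\rho\beta_i\ge2c_id_i\bar\nu,\qquad \rho\beta_i\ge2d\bar w.
\end{gathered} \tag{21}
$$

Put $y_i=B'z_i$. We claim that $|y_i(t)|<\psi_i(t)$ for all $i$ and $t$. Otherwise, let $t>0$ be the first time at which equality occurs, and let $i$ be a follower for which it occurs.

We first bound the records. For every event time $t_k^j<t$,

$$
m_{jk}(s)+\bar\nu<\psi_j(s)\qquad\text{for all }s\ge t_k^j+\tau_j. \tag{22}
$$

Indeed, $\gamma+\bar\nu<\psi_j(s)$ by (21). For $l\le k$, (21) also gives

$$
\begin{aligned}
e^{-\rho(s-t_l^j)}|q_j(t_l^j)|+\bar\nu&<e^{-\rho(s-t_l^j)}\psi_j(t_l^j)+2\bar\nu\\
&\le E_je^{-\rho s}+e^{-\rho\tau_j}\beta_j+2\bar\nu\le\psi_j(s).
\end{aligned}
$$

Next we bound the held values:

$$
|\hat q_j(s)|\le\varphi_j(s)+\bar\nu\qquad\text{for all }j\text{ and }s<t. \tag{23}
$$

To see this, let $s\in[t_k^j,t_{k+1}^j)$. If $s<t_k^j+\tau_j$, then

$$
|\hat q_j(s)|\le\psi_j(t_k^j)+\bar\nu\le e^{\rho\tau_j}\psi_j(s)+\bar\nu.
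$$

Otherwise (12) holds at time $s$, and (22) gives $|\hat q_j(s)|\le e^{\rho\tau_j}\psi_j(s)$.

Now let $t_k^i$ be the last event of follower $i$ strictly before $t$. Suppose first that $t>t_k^i+\tau_i$. By (12), $|y_i|\le m_{ik}+\bar\nu$ on $[t_k^i+\tau_i,t)$. By continuity, this also holds at time $t$. Then (22) gives $|y_i(t)|<\psi_i(t)$, a contradiction.

It remains to treat $\ell=t-t_k^i\in(0,\tau_i]$. Integrating (20), we obtain

$$
\begin{aligned}
y_i(t)={}&(1-c_id_i\ell)\,y_i(t_k^i)-c_id_i\ell\,B'\nu_i(t_k^i)\\
&+\int_{t_k^i}^t\Big(\sum_ja_{ij}c_j\hat q_j+B'(Az_i+\tilde w_i)\Big).
\end{aligned}
$$

Here $1-c_id_i\ell\ge0$. By (19),

$$
\sum_ja_{ij}c_j\le c_id_i,\qquad \sum_ja_{ij}c_j\varphi_j\le(c_id_i-L)\varphi_i.
$$

We apply (23) and Lemma 1. With $\psi_i$ and $\varphi_i$ evaluated at $t_k^i$, this yields

$$
|y_i(t)|\le\psi_i+\ell\big[c_id_i(\varphi_i-\psi_i)-L\varphi_i+2c_id_i\bar\nu+(\Lambda\|A\|+\rho)\psi_i\big].
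$$

We have $c_id_i(\varphi_i-\psi_i)\le c_id_i\rho\tau_i\varphi_i\le\rho\varphi_i$. Moreover, $\varphi_i\ge\psi_i$, and $2c_id_i\bar\nu\le\rho\psi_i$ by (21). The bracket is therefore at most

$$
-(L-\Lambda\|A\|-3\rho)\psi_i\le-\rho\psi_i.
$$

Thus $|y_i(t)|\le(1-\rho\ell)\psi_i(t_k^i)<\psi_i(t)$, again a contradiction.

The claim and Lemma 1 give $\|z_i\|\le\Lambda\psi_i\le\Lambda\varphi_i$. Let $E$ decrease to $\|z(0)\|_\infty$ to finish the proof. $\Box$

*Proof of Theorem 1:* Here $c_i=2LT$, so (14) follows from (10) and (13).

Take $v=2h$ and $\lambda=1/(2T)$. Then $Mv=2\cdot\mathbf 1\ge\mathbf 1+\lambda v$ and $1+\lambda v_i\le2$. Lemma 2 gives (15).

Take $\chi=\mathbf 1+h/T$, whose entries lie in $[1,2]$. Then $2LT\,M\chi\ge2L\mathbf 1\ge L\chi$. Together with $M\mathbf 1\ge0$, this verifies (19), and Lemma 3 gives (16). $\Box$

The tracking property sought in [7] now follows with any accuracy, including exact tracking.

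**Corollary 1.** *Under the conditions of Theorem 1, and without disturbances and noise,*

$$
\limsup_{t\to\infty}\sum_{i=1}^N\|x_0(t)-x_i(t)\|^2\le\Big(\frac{2\Lambda\gamma\|h\|}{1-\sigma}\Big)^2.
$$

*The bound (14) holds from time zero and does not depend on $\gamma\ge0$.*

*Proof:* Square (15) and sum over $i$. $\Box$

**Remark 3.** We compare (14) with the asymptotic inter-event bound $\pi$ of [7, Corollary 1], for $A\ne0$ not Hurwitz. This remark uses the coordinates and symbols of that paper.

There, $\Theta=\mathrm{diag}\{\vartheta_i\}>0$, $\underline\vartheta=1/\max_i\vartheta_i$ and $2\alpha=\lambda_{\min}(\Theta^{-1}M+M'\Theta^{-1})>0$. With $W=YBR^{-1}B'Y$, the design requires $YA+A'Y-2\vartheta_{\min}W+Q\le0$ and $0<\rho_{\min}\le\alpha_1-\omega\alpha_2/\alpha$, where

$$
\alpha_1=\frac{\lambda_{\min}(Q)}{\lambda_{\max}(Y)},\qquad
\alpha_2=\frac{\|\Theta^{-1}M\|^2\|W\|^2}{\underline\vartheta\lambda_{\min}(Y)}.
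$$

The resulting bound satisfies $\pi\le X/(\bar\eta\sqrt N)$, where $X^2=\alpha\omega\underline\vartheta\lambda_{\min}(Y)\rho_{\min}$ and $\bar\eta\ge\|A\|+d\|BK\|$.

Maximizing over $\omega$ gives $\omega\rho_{\min}\le\alpha\alpha_1^2/(4\alpha_2)$. Evaluating the Riccati inequality on an eigenvector of $A$ whose eigenvalue has nonnegative real part gives $\lambda_{\min}(Q)\le2\vartheta_{\min}\|W\|$. Also, $\|\Theta^{-1}M\|\ge\underline\vartheta d$. Together these give $X\le\alpha\vartheta_{\min}/d$. Finally,

$$
\alpha\|h\|^2\le h'\Theta^{-1}Mh\le\sqrt N\,\|h\|/\vartheta_{\min}.
$$

Hence every admissible choice of parameters in [7] has

$$
\pi\le\frac1{\bar\eta\,d\,\|h\|}. \tag{24}
$$

Up to a constant depending only on the agents and $\sigma$, the guarantee (14) is thus larger by at least the factor $\|h\|/\max_ih_i$ on every graph. This factor has order $\sqrt N$ for a path pinned at one end, and when all followers observe the leader.

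**Remark 4.** Longer inter-event times are possible if the overshoot may depend on the graph. Let $\lambda>0$ be smaller than the real parts of all eigenvalues of $M$. Then Lemma 2 applies with $v=(M-\lambda I)^{-1}\mathbf 1$. It gives the decay rate $\rho$ with $\tau_i=\lambda/((1+\sigma)Ld_i)$. On a directed path with unit weights, $\lambda=1/2$ makes $\tau_i$ independent of $N$, but the overshoot in (17) is then exponential in $N$.

## 4 Event-triggered leader-following control with local gains and under switching graphs

The gain in Theorem 1 is dictated by the follower with the largest hitting time. If only the estimate for $z$ is required, each follower can use its own hitting time instead.

**Theorem 2.** *Let $(A,B)$ be stabilizable and the graph rooted. Apply (10) and (13) with $c_i=Lh_i$. Then*

$$
t_{k+1}^i-t_k^i\ge\frac1{(1+\sigma)Ld_ih_i},\qquad
\|z_i(t)\|\le\tfrac32\Lambda\big(e^{-\rho t}\|z(0)\|_\infty+\beta\big),
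$$

*and $\|\varepsilon_i(t)\|$ is at most $h_i$ times the last right-hand side.*

*Proof:* Since $M(Lh)=L\mathbf 1$, condition (19) holds with $\chi=\mathbf 1$. Apply Lemma 3 and (5). $\Box$

The number $h_i$ depends only on the part of the graph from which $i$ can be reached. Attaching new followers downstream therefore requires no retuning.

Now let each follower $i$ have a finite set of possible rows $(a_{i1},\ldots,a_{iN},g_i)$, among which it switches at arbitrary times. Call a graph *admissible* if it is formed by choosing one such row for each follower.

**Theorem 3.** *Let $(A,B)$ be stabilizable, and suppose that every admissible graph is rooted. Redefine $d_i$ and $h_i$ as their maxima over the admissible graphs, and let $T=\max_ih_i$. Then the controller of Theorem 1 satisfies (14) and (15) for every switching signal, with no restriction on the switching speed.*

*Proof:* We use the policy improvement argument of dynamic programming [21]. Choose an admissible $M_*$ that maximizes $\mathbf 1'M^{-1}\mathbf 1$, and put $h_*=M_*^{-1}\mathbf 1$.

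Suppose that $(Mh_*)_i<1$ for some admissible $M$ and some $i$. Replace row $i$ of $M_*$ by that of $M$, and call the result $\tilde M$. Then

$$
\tilde M^{-1}\mathbf 1-h_*=\tilde M^{-1}(\mathbf 1-\tilde Mh_*)
$$

is nonnegative and nonzero, which contradicts the choice of $M_*$. Hence $Mh_*\ge\mathbf 1$ for every admissible $M$. It follows that $h_*\ge M^{-1}\mathbf 1$, so $h_*=h$.

The proof of Lemma 2 uses the graph only at the single instant $s$, through (18) and $M_{ii}\le d_i$. With $v=2h$ and $\lambda=1/(2T)$, both hold for every admissible graph. That proof therefore applies unchanged. $\Box$

Theorem 3 makes no claim about (16). It allows directed graphs and arbitrarily unstable agents, but it requires a rooted graph at all times. The recent continuous-feedback result [29] requires only joint connectivity, for undirected graphs with a dwell time and agents of limited instability.

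## 5 Limits on the inter-event times and the tracking accuracy

In this section the graph is fixed and rooted. We first consider all memoryless laws

$$
u_i(t)=F_i\big(z_i(t_k^i)\big),\qquad t\in[t_k^i,t_{k+1}^i),\qquad t_0^i=0, \tag{25}
$$

where $F_i:\Re^n\to\Re^p$ are arbitrary maps. The event times may be selected in any way, even by a central scheduler that knows the whole initial state. Given $C\ge1$ and $\rho>0$, put

$$
\begin{gathered}
t_*=\rho^{-1}\ln(5C),\qquad \kappa_0=16C(1+2\|A\|t_*),\\
\kappa_1=2Ct_*\kappa_0,\qquad \kappa_2=11e^{2\|A\|t_*}\kappa_1.
\end{gathered}
$$

**Theorem 4.** *Suppose that $A$ is not Hurwitz and that there are no disturbances or noise. Let the law (25) have a minimum inter-event time of at least $\tau>0$.*

*(a) If the closed loop is $(C,\rho)$-stable in $z$, then $\tau\le\kappa_1/\max_i(d_ih_i)$. If in addition all $F_i$ coincide, then $\tau\le\kappa_1/(dT)$.*

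*(b) If the closed loop is $(C,\rho)$-stable in $\varepsilon$, then $\tau\le\kappa_2/D$.*

*Proof:* Let $\eta=z$ in case (a) and $\eta=\varepsilon$ in case (b). The zero initial state gives $\varepsilon\equiv0$, so $BF_i(0)=0$ for all $i$. Define

$$
k_i=\sup_{x\ne0}\frac{\|BF_i(x)\|}{\|x\|}.
$$

We show that the overshoot bound forces $k_i$ to be small, while the decay rate forces it to be large.

Let $\zeta^*A=\mu\zeta^*$, with $\operatorname{Re}\mu\ge0$ and $\|\zeta\|=1$. Normalizing the larger of the real and imaginary parts of $\zeta$ gives a real unit vector $\bar x$ with $|\zeta^*\bar x|\ge1/\sqrt2$.

*Upper bound on the gains.* Start from $\eta_i(0)=x$ and $\eta_j(0)=0$ for $j\ne i$. No input changes on $[0,\tau)$, so on this interval

$$
\dot\eta_i=A\eta_i-b.
$$

Here $b=d_iBF_i(x)$ in case (a), and $b=BF_i(d_ix)$ in case (b). In both cases, the supremum of $\|b\|/\|x\|$ over $x\neq0$ is $d_ik_i$.

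First take $x=\bar x$ and put $f=\zeta^*\eta_i$. Since $\dot f=\mu f-\zeta^*b$,

$$
f(\tau)-f(\tau/2)=e^{\mu\tau/2}\big(f(\tau/2)-f(0)\big).
$$

As $|e^{\mu\tau/2}|\ge1$, it follows that

$$
1/\sqrt2\le|f(0)|\le2|f(\tau/2)|+|f(\tau)|\le3Ce^{-\rho\tau/2}.
$$

Thus $\tau\le2t_*$. Consequently, $s=\tau/(1+2\|A\|t_*)$ satisfies $s\le\tau$ and $\|A\|s\le1$.

For general $x$ we have $\eta_i(s)=e^{As}x-\Phi b$, where $\Phi=\int_0^se^{At}dt$. The power series of $\Phi$ gives $\|\Phi-sI\|\le(e-2)s\le3s/4$. Therefore

$$
s\|b\|/4\le\|\Phi b\|\le(C+e)\|x\|\le4C\|x\|,
$$

and so

$$
d_ik_i\le\kappa_0/\tau. \tag{26}
$$

*Case (a).* Start from $\varepsilon(0)=h\otimes\bar x$, so that $z_j(0)=\bar x$ for every $j$. Then $\|z(t)\|_\infty\le Ce^{-\rho t}$. Whatever the event times are, this implies $\|Bu_i\|\le Ck_i$. By (5), it also implies $\|\varepsilon_i(t_*)\|\le h_i/5$. The identity

$$
\zeta^*\varepsilon_i(0)=e^{-\mu t_*}\zeta^*\varepsilon_i(t_*)+\int_0^{t_*}e^{-\mu t}\zeta^*Bu_i(t)\,dt
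$$

now gives $h_i/\sqrt2\le h_i/5+Ck_it_*$. Hence

$$
k_i\ge\frac{h_i}{2Ct_*}. \tag{27}
$$

The first assertion follows from (26) and (27). If all $F_i$ coincide, so do all $k_i$. We can then use (26) at a node with $d_i=d$, and (27) at a node with $h_i=T$.

*Case (b).* We use a propagation estimate of the Lieb–Robinson type [30]. Start from $\varepsilon_j(0)=\bar x$ for all followers. Put $\varepsilon_0=0$ and $\xi_j(t)=\varepsilon_j(t)-e^{At}\bar x$ for $j=0,\ldots,N$. For every follower,

$$
\xi_i(0)=0,\qquad\dot\xi_i=A\xi_i-Bu_i,\qquad z_i=\sum_ja_{ij}(\xi_i-\xi_j)+g_i(\xi_i-\xi_0).
$$

Let $\Omega_r(t)$ be the maximum of $\|\xi_j(s)\|$ over $s\le t$ and over the nodes $j$ at distance at least $r$ from the leader. With $S=e^{\|A\|t_*}$, we have $\Omega_0(t_*)\le C+S\le2CS$.

If node $i$ is at distance at least $r\ge1$, the nodes it observes are at distance at least $r-1$. Hence $\|Bu_i(t)\|\le2d_ik_i\Omega_{r-1}(t)$. By (26), for $t\le t_*$,

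$$
\Omega_r(t)\le\frac{2S\kappa_0}{\tau}\int_0^t\Omega_{r-1}(s)\,ds.
$$

Iterating, and using $D!\ge(D/e)^D$, we get

$$
\Omega_D(t_*)\le2CS\Big(\frac{2eS\kappa_0t_*}{\tau D}\Big)^D.
$$

On the other hand, every follower has $\|\xi_i(t_*)\|\ge1/\sqrt2-1/5>1/2$. Since $4CS\ge1$, taking the $D$th root gives

$$
\frac{2eS\kappa_0t_*}{\tau D}\ge\frac1{4CS}.
$$

Thus $\tau D\le4eS^2\kappa_1\le\kappa_2$. $\Box$

Theorem 4 matches the designs of Sections 3 and 4.

**Corollary 2.** *Let $(A,B)$ be stabilizable with $A$ not Hurwitz. Let $\rho$, $\Lambda$ and $L$ be as in Section 3, fix $C\ge3\Lambda$, and put $\kappa=1/(2(1+\sigma)L)$. In each case below, let $\tau^*$ be the supremum of the minimum inter-event time over the stated class of laws and over all triggering rules. The following hold on every rooted graph.*

*(a) For the laws (4) that are $(C,\rho)$-stable in $z$,*

$$
\frac{\kappa}{dT}\le\tau^*\le\frac{\kappa_1}{dT}.
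$$

*The same is true for the laws (25) with a common map.*

*(b) For all laws (25) that are $(C,\rho)$-stable in $z$,*

$$
\frac{2\kappa}{\max_i(d_ih_i)}\le\tau^*\le\frac{\kappa_1}{\max_i(d_ih_i)}.
$$

*(c) For the laws (25) that are $(C,\rho)$-stable in $\varepsilon$, when the designer may also reweight or delete edges while keeping the graph rooted,*

$$
\frac{\kappa}{D}\le\tau^*\le\frac{\kappa_2}{D}.
$$

*Proof:* The upper bounds follow from Theorem 4, since deleting edges cannot decrease $D$. The lower bounds in (a) and (b) are Theorems 1 and 2 with $\gamma=0$. For (c), keep a shortest-path tree with unit weights. It has $d=1$ and $T=D$, and Theorem 1 applies. $\Box$

**Remark 5.** By Remark 2, periodic sampling also attains these lower bounds. Within these classes, no triggering rule can therefore improve on the best sampling period by more than a constant factor. This statement concerns the guaranteed minimum, which is already constrained by the first inter-event interval. Theorem 4 does not bound the average event rate, and it does not cover feedback laws with memory or feedforward of the neighbors' inputs.

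The factor $h_i$ in (15) is unavoidable for a much larger class of controllers.

**Theorem 5.** *Suppose that $A$ is not Hurwitz and that there are no disturbances. Consider any deterministic causal controller, possibly centralized and continuously updated, whose only information about the states is the signals $z_j+\nu_j$. Fix $\bar\nu>0$. Suppose that, for all initial states and all noise bounded by $\bar\nu$,*

$$
\|\varepsilon_i(t)\|\le b(\|\varepsilon(0)\|_\infty,t)+\Gamma_i\bar\nu,
$$

*where $b$ is nondecreasing in its first argument and tends to zero as $t\to\infty$. Then $\Gamma_i\ge h_i$.*

*Proof:* The equation $\dot\xi=A\xi$ has a real solution $e^{t\operatorname{Re}\mu}P(t)$, where $\operatorname{Re}\mu\ge0$ and $P$ is periodic or constant and not identically zero. Let $t_1$ be an arbitrarily large time at which $\|P\|$ is maximal. After scaling, this solution $\xi$ satisfies $\|\xi(t)\|\le\bar\nu$ on $[0,t_1]$, with equality at $t_1$.

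Let $\varepsilon^0$ be the noise-free response from the zero initial state. Since $Mh=\mathbf 1$, the two trajectories

$$
\varepsilon^0\pm h\otimes\xi,\qquad\text{with noise }\nu_j=\mp\xi,
$$

produce the same measurements and inputs as $\varepsilon^0$ on $[0,t_1]$. At least one of them has $\|\varepsilon_i(t_1)\|\ge h_i\bar\nu$. Hence $h_i\bar\nu\le b(T\bar\nu,t_1)+\Gamma_i\bar\nu$. Let $t_1\to\infty$. $\Box$

With $\gamma=0$, Theorem 1 attains $\Gamma_i=2\Lambda\frac{1+\sigma}{1-\sigma}h_i$ at all followers simultaneously.

## 6 Generation of the combinational state and of the gains

The rule (13) monitors $z_i$. On a fixed graph without disturbances and noise, this signal can be generated from one-way broadcasts, as proposed in [7]. Indeed, (20) becomes

$$
\dot z_i=Az_i-B\Big(d_iu_i-\sum_ja_{ij}u_j\Big). \tag{28}
$$

It is thus enough that each follower knows $z_i(0)$ and broadcasts its new input at its own events. With perturbations or switching, our theorems assume that $z_i+\nu_i$ is measured.

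The hitting times can also be found by one-way communication. Starting from zero, the iteration

$$
h_i\leftarrow\frac1{d_i}\Big(1+\sum_ja_{ij}h_j\Big) \tag{29}
$$

is nondecreasing and bounded by $h$, so it converges to $h$. Exact values are not needed. The proofs of Theorems 1 and 2 remain valid when $h$ is replaced by any vector $v$ with $Mv\ge\mathbf 1$, and $T$ by $\max_iv_i$. Twice a sufficiently late iterate of (29) is such a vector.

Once the gains are set, follower $i$ proceeds as follows.

1. At time zero and at each event, sample $q_i$, update the record in (12), and apply $u_i=c_iq_i$. Broadcast $u_i$ if (28) is used.
2. Hold the input for the time $\tau_i$.
3. Keep holding it until (11) or (12) fails, and then return to step 1.

## 7 Example

Table 1 evaluates Corollary 2(a) for several graphs with unit weights and $N\ge3$. A pinned follower is one that observes the leader. The entries follow by solving $Mh=\mathbf 1$. The last two rows show that additional links can shorten the best inter-event time.

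**Table 1.** Optimal order of the minimum inter-event time.

| Follower graph | $d$ | $T$ | Order of $\tau^*$ |
|---|---|---|---|
| Any graph, all followers pinned | $d$ | $1$ | $1/d$ |
| Directed path, first node pinned | $1$ | $N$ | $1/N$ |
| Directed cycle, one node pinned | $2$ | $2N-1$ | $1/N$ |
| Undirected path, one end pinned | $2$ | $N(N+1)/2$ | $1/N^2$ |
| Complete graph, one node pinned | $N$ | $N+1$ | $1/N^2$ |

Next consider the twenty pendulums of [7], described by $\ddot\alpha_i=-9.8\alpha_i-u_i$. The followers form a directed path, and followers $1$, $8$, $12$ and $15$ are pinned. In the coordinates $(\sqrt{13.8}\,\alpha_i,\ \dot\alpha_i+2\alpha_i)$,

$$
A=\begin{bmatrix}-2&\sqrt{13.8}\\-\sqrt{13.8}&2\end{bmatrix},\qquad B=\begin{bmatrix}0\\-1\end{bmatrix}.
$$

Thus (8) holds with $\rho=1$. We have $\|A\|\approx5.71$ and $\Lambda\approx7.71$, and $\sigma=0.1$ gives $L\approx53.4$. The hitting times are

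$$
h=(1,2,3,4,5,6,7,\ 4,5,6,7,\ 4,5,6,\ 3.5,4.5,5.5,6.5,7.5,8.5)'.
$$

Hence $T=8.5$, $d=2$ and $\max_i(d_ih_i)=8.5$.

Theorem 1 guarantees inter-event times of at least $0.50$ ms, and Theorem 2 guarantees at least $2.0$ ms. These values hold from every initial state and, for $\gamma=0$, with exact tracking. For the gain reported in [7], we have $\bar\eta\approx52.1$, and $\|h\|\approx24.0$. By (24), the asymptotic guarantee of that paper is then below $0.41$ ms.

These figures are evaluations of the bounds, not simulation results. The constants are conservative. Our gains are much larger than the one used in [7], and the shortest interval observed in the simulation there was $6.2$ ms.

## 8 Conclusions

We have given an asynchronous triggering rule for the sampled combinational-state controller, valid for stabilizable linear agents on any rooted directed graph. It achieves robust exponential tracking with graph-independent overshoot and rate, and with inter-event times at least of order $1/(dT)$. For agents that are not asymptotically stable, this order is optimal on each fixed graph among common memoryless laws that sample at time zero and give such a transient bound for the combinational states. For the same agents, the noise gain at each follower is optimal up to a constant factor. The constants in the upper and lower bounds on the inter-event time are far apart. Their sharp values, the optimal average event rate, and the corresponding limits for controllers with memory are not determined here.
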